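# Periods Three and Seven: Which Depth Separations Survive Periodic Activations?

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of the maps $f(x)=\rho_p|x|-1$, which have odd period $p$, are hard for shallow ReLU networks because they oscillate exponentially often. A single sine unit can oscillate just as often, so we ask whether they stay hard when the first layer is sinusoidal. They do, for every odd $p\ge3$ except 3 and 7. For these two periods, one hidden layer of sines approximates $f^t$ with width independent of $t$. For all others the width must be exponential in $t$, and exponential depth-width trade-offs persist for ReLU networks with any fixed number of Fourier features. The cause is arithmetic: $\rho_p$ is a Pisot number only for $p=3,7$. Our main technical result is that otherwise a constant share of the energy of $f^t$ lies in exponentially small Fourier coefficients.

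## 1 Introduction

The standard witness for the benefits of depth is the triangle wave of Telgarsky (2016). A narrow network of depth $O(t)$ computes it, while shallow ReLU networks need exponential width. However, the triangle wave is periodic, so a few sine units approximate it for every $t$. Sinusoidal first layers are common in practice under the name of *Fourier features* (Tancik et al., 2020), and against them this separation disappears.

Dynamical systems supply other witnesses. For each odd $p\ge3$, Chatziafratis, Nagarajan and Panageas (2020) proved an $L^1$ separation for the iterates $f^t$ of
$$f(x)=\rho|x|-1,\qquad x\in[-1,1],$$
where $\rho=\rho_p\in(\sqrt2,2)$ is the largest root of $q_p(\lambda)=\lambda^p-2\lambda^{p-2}-1$. They also showed that $0$ has period $p$ under $f$. Later work extended such bounds using topological entropy (Bu, Zhang and Luo, 2020) and itineraries (Sanford and Chatziafratis, 2022). All these arguments count oscillations, and so say nothing about sine units. This suggests a question:

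*For which periods does $f^t$ remain hard once the first layer is allowed to oscillate?*

We answer it for every odd period.

- For $p=3$ and $p=7$ the separation collapses: two and three frequencies, respectively, are enough.
- For $p=5,9,11,13,\dots$ it survives, with no restriction on weights or frequencies.

Neither Sharkovsky's ordering nor the oscillation rate predicts this, since both place 5 between 3 and 7.

### 1.1 Background on Pisot numbers and dynamical systems

A real algebraic integer greater than one is *Pisot* if its other conjugates lie in the open unit disc.

**Lemma 1.1.** *The numbers $\rho_3$ and $\rho_7$ are Pisot units. For every other odd $p\geq 5$, $\rho_p$ has a conjugate $\mu<-1$.*

*Proof.* We have $q_3=(\lambda+1)(\lambda^2-\lambda-1)$ and $q_7=(\lambda+1)(\lambda^3-\lambda+1)(\lambda^3-\lambda^2-1)$. In each case $\rho$ is a root of the last factor, whose other roots have modulus $\rho^{-1}$ and $\rho^{-1/2}$ respectively.

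Schinzel (1962) proved that $(x^n-2x^m+1)/(x^{\gcd(n,m)}-1)$ is irreducible for $n>m\geq1$ unless $(n,m)=(7k,2k)$ or $(7k,5k)$. Hence $q_p/(\lambda+1)$ is irreducible for $p\ne7$. For $p\ge5$, the function $q_p(-y)$ vanishes at $y=1$ with derivative $p-4>0$, and equals $-1$ at $y=\sqrt2$. It therefore has a zero in between. ∎

The linear pieces of $f^t$ form a patch of a self-similar tiling. For such tilings, the Pisot property decides whether nontrivial eigenfrequencies exist (Solomyak, 1997). When a conjugate lies outside the unit circle, Bufetov and Solomyak (2014) proved a log-Hölder bound for the spectral measures. This is the closest earlier result we know of, and it corresponds to a lower bound on the number of sines that is a power of $t$.

To get an exponential bound from their estimate, one would need $\omega\rho^i$ to stay away from the integers for a positive proportion of $i$, for *every* $\omega\neq0$. As far as we know this is open. We prove it instead for a set of $\omega$ that carries a constant share of the energy.

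### 1.2 Our contributions

A *sine network of width $n$* is a function $\sum_{j\le n}c_j\sin(\omega_jx+\beta_j)$. A *network with $n$ Fourier features* is a ReLU network, with $l\geq1$ hidden layers of width $u$, applied to
$$\varphi(x)=(x,\cos\omega_1x,\sin\omega_1x,\dots,\cos\omega_nx,\sin\omega_nx).$$
All parameters are arbitrary reals and may depend on $t$. Errors are measured on $[-1,1]$. The positive constants $c,C$ depend only on $p$ and may change from line to line.

**Theorem 1.2 (Collapse).** *Let $p\in\{3,7\}$ and $0<\epsilon<1/2$. For every $t$, each of the following approximates $f^t$ with $L^2$ error at most $\epsilon$:*

1. *a sine network of width at most $\epsilon^{-C}$;*
2. *a network with two ($p=3$) or three ($p=7$) Fourier features and one hidden layer, of width depending only on $\epsilon$.*

**Theorem 1.3 (Survival).** *Let $p\ge5$ be odd, $p\ne7$. For all large $t$:*

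1. *every sine network of width at most $e^{ct}$ has $L^2$ error at least $c$ against $f^t$;*
2. *every network with $n\ge1$ Fourier features and width $u\le t^{-1}e^{ct/(nl)}$ has $L^1$ error at least $c$ against $f^t$.*

The definition of $f^t$ uses $t$ nonlinear units. For the two exceptional periods, our method also shows that this is wasteful, and finds the optimum.

**Theorem 1.4 (Number of neurons).** *Let $p\in\{3,7\}$ and fix a sufficiently small $\epsilon>0$. The least number of ReLUs in a network, with skip connections allowed, that has $L^1$ error at most $\epsilon$ against $f^t$ is $t\log_2\rho+O(\log t)$.*

## 2 Preliminaries

Let $P$ consist of the orbit of $0$ and the point $1$, so that $f(P)\subset P$. It cuts $[-1,1]$ into *basic intervals*, the shortest of length $c_0\le1$.

**Definition 2.1 (Tiles).** The *$j$-tiles* are the intervals into which $f^{-j}(P)$ cuts $[-1,1]$. The map $f^j$ sends each of them affinely onto a basic interval. That interval and the orientation form the *type* of the tile. Its *pattern* lists its own type and the types of its two neighbors, where "absent" is allowed.

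A $j$-tile has length between $c_0\rho^{-j}$ and $2\rho^{-j}$, and endpoints in $\rho^{-j}\mathbb Z[\rho]$. Up to translation, its type determines $f^t$ on it for $t\ge j$. Its pattern determines the positions and patterns of the tiles inside it.

**Lemma 2.2.** *There is a nonzero $z\in\mathbb Z[\rho]$ such that, for all large $r$, every $j$-tile contains:*

1. *a $(j+r)$-tile mapped onto any prescribed basic interval $A\subset[-1,\rho-1]$;*
2. *two $(j+r)$-tiles with the same pattern that differ by a translation of $z\rho^{-j-r}$.*

*Proof.* It is standard that a tent map of slope greater than $\sqrt2$ eventually maps every interval onto its core, here $[-1,\rho-1]$. This gives (1). For some $r_1$, the pigeonhole principle gives two $r_1$-tiles with the same pattern whose neighbors lie in $A$. Write their offset as $z\rho^{-r_1}$ and pull them back using (1). ∎

We write $\|y\|$ for the distance from a real $y$ to $\mathbb Z$. Also $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$ and $\widehat F(\omega)=\int F(y)\mathbf e(-\omega y)\,dy$. The minimal polynomial of $\rho$ is $\Pi(\lambda)=\sum_{s\le d}\pi_s\lambda^s$.

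## 3 Periods three and seven

In this section $p\in\{3,7\}$, and $y'$ denotes the image of $y\in\mathbb Q(\rho)$ under a nonidentity embedding. We first prove a finiteness property, analogous to that of Frougny and Solomyak (1992) for $\beta$-expansions. Tracking the conjugate of an orbit is a classical device; see Thurston (2014).

**Lemma 3.1.** *If $y\in2\mathbb Z[\rho]\cap[-1,1]$, then $f^{pm}(y)=0$ for all large $m$.*

*Proof.* Since $f(y)\equiv\rho y+1\pmod 2$ and $f^p(0)=0$, the map $f^p$ preserves $2\mathbb Z[\rho]$. Conjugates evolve by the contractions $y'\mapsto\pm\rho'y'-1$, so they stay bounded and the orbit is finite. It suffices to show that no nonzero $y=2w\in2\mathbb Z[\rho]\cap[-1,1]$ is periodic.

For $p=3$, periodicity gives $|y'|\le1/(1-\rho^{-1})=\rho^2$. The norm of $w$ then has absolute value at most $\rho^2/4<1$, so $w=0$.

For $p=7$ we have $|\rho'|^2=\rho^{-1}$ and $2\operatorname{Re}\rho'=1-\rho$, hence $|1\pm\rho'|\le\rho$. Taking two steps at a time gives $|y'|\le\rho/(1-\rho^{-1})=\rho^4$. The norm of $w$ is thus at most $\rho^8/8<3$ in absolute value. It is not $\pm2$, because $\Pi$ has no root modulo 2. So $w$ is a unit.

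The unit group has rank one, and its elements greater than one are Pisot numbers. All Pisot numbers exceed $1.32>\sqrt\rho$ (Siegel, 1944), so $w=\pm\rho^{-k}$. The bounds $|w|\le1/2$ and $|w'|^2\le\rho^8/4$ leave $k=2,3,4$. Direct computation gives
$$f^2(2\rho^{-2})=f^2(2\rho^{-4})=1-\rho=-f^2(0),\qquad f^3(2\rho^{-3})=1+\rho-\rho^2=-f^3(0).$$
Each candidate therefore falls into the cycle of $0$. None lies on it: their absolute values are about $.931,.635,.434$, while those on the cycle are about $0,1,.466,.318,.534,.217,.682$. ∎

Define the feature map
$$\theta(x)=\Big(\frac{\rho^{t+s}x}{2\Pi'(\rho)}\Big)_{0\le s<d}\in\mathbb R^d/\mathbb Z^d,$$
where $\Pi'$ is the derivative of $\Pi$.

**Lemma 3.2 (The features determine the output).** *Let $\eta>0$ be small and $t\ge J:=\lfloor\log\eta/\log|\rho'|\rfloor$. For all $x$ outside a set of measure $C\eta^c$, and all $\tilde x\in[-1,1]$,*
$$\operatorname{dist}(\theta(x),\theta(\tilde x))\le\eta\quad\Longrightarrow\quad|f^t(x)-f^t(\tilde x)|\le C\eta .$$

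*Proof.* By Euler's formula for the dual basis, $w\mapsto(\operatorname{Tr}(\rho^sw/\Pi'(\rho)))_{s<d}$ is a bijection $\mathbb Z[\rho]\to\mathbb Z^d$. Choose $w$ corresponding to the integer vector nearest to the real vector defining $\theta(\tilde x-x)$. Inverting a Vandermonde matrix gives
$$\tilde x-x=\rho^{-t}(2w+\zeta),\qquad|\zeta|,|w'|\le C\eta .$$
Since $f^k(x)=\pm\rho^kx+\sum_{i<k}\pm\rho^i$ and $\rho$ is a unit,
$$f^k(\tilde x)=v_k\pm f^k(x)\pm\rho^{k-t}\zeta,\qquad v_k\in2\mathbb Z[\rho].$$
For $t-J\le k\le t$ we have $|v_k|\le3$ and $|v_k'|\le C\eta|\rho'|^{-J}+2/(1-|\rho'|)\le C$. Thus $v_k$ lies in a fixed finite set $S\subset 2\mathbb Z[\rho]$ containing $0$.

By Lemma 3.1, some $f^m$ vanishes on $S\cap[-1,1]$. Choose $\delta>0$ so that $|f^m(v+s)|=\rho^m|s|$ for these $v$ and $|s|\le2\delta$, and so that no $v\in S$ has $1<|v|\le1+2\delta$. Take $\eta$ small enough that $|\zeta|\le\delta$.

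If $|f^k(x)|\le\delta$ for some $k\in[t-J,t-m-1]$, then
$$\big||f^{k+m}(\tilde x)|-|f^{k+m}(x)|\big|\le\rho^{k+m-t}|\zeta|.$$
As $f$ is even and $\rho$-Lipschitz, this gives $|f^t(\tilde x)-f^t(x)|\le|\zeta|$.

By Lemma 2.2(1), every $j$-tile contains a $(j+C)$-tile whose points visit $[-\delta,\delta]$ between times $j$ and $j+C$. The set of $x$ with no such $k$ therefore has measure at most $Ce^{-cJ}\le C\eta^c$. ∎

**Proof of Theorem 1.2.** Take $\eta=\epsilon^C$. If $t<J$, then $f^t$ is $\eta^{-C}$-Lipschitz and both claims follow from standard approximation of Lipschitz functions. Otherwise put
$$G(\vartheta)=\min_{\tilde x\in[-1,1]}\Big[f^t(\tilde x)+\tfrac2\eta\operatorname{dist}(\vartheta,\theta(\tilde x))\Big].$$
Then $-1\le G\circ\theta\le f^t$ everywhere, and $G\circ\theta\ge f^t-C\eta$ outside the exceptional set of Lemma 3.2.

The function $G$ is $(2/\eta)$-Lipschitz on the torus. By Jackson's theorem it is within $\eta$ of a trigonometric polynomial with $\eta^{-C}$ terms, which proves (1). As $t$ varies, the functions $G$ form a precompact family. Universal approximation then gives (2). ∎

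**Proof of Theorem 1.4.** Every interval of length $3\rho^{-t}$ contains a corner of $f^t$ whose arms extend at least $c_0\rho^{-t}$ to each side. Small $L^1$ error therefore requires $c\rho^t$ affine pieces, while $N$ ReLUs produce at most $2^N$. This is the lower bound.

For the upper bound, fix a small $\eta$ and set $i_0=\lceil C\log(t/\eta)\rceil$ and $\Delta=2\rho^{i_0-t}$. By greedy expansion, every positive number is within $\Delta$ of some $\beta=2\rho^{-t}\sum_{i\ge i_0}d_i\rho^i$ with $d_i\in\{0,1\}$. Taking traces shows that $\operatorname{dist}(\theta(\beta),0)\le C|\rho'|^{i_0}\le\eta/t$.

Start from $|x|$ and apply $\lceil t\log_2\rho\rceil$ folds $y\mapsto|y-\beta|$, each with such a $\beta$ within $\Delta$ of the midpoint of the current range. Each fold costs one ReLU and a skip connection. The result $y$ lies in $[0,3\Delta]$, and $\theta(y)$ is within $\eta$ of $\pm\theta(x)$. By Lemma 3.2 and evenness, $f^t(y)=f^t(x)+O(\eta)$ outside the exceptional set.

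Finally, $|f^p(y)|=\rho^p|y|$ near $0$. Hence $f^t(y)=f^{t-pm}(\rho^{pm}y)$ on $[0,3\Delta]$ for some $m$ with $t-pm=i_0+O(1)$. This takes $O(\log t)$ further units. ∎

## 4 All other odd periods

Now let $p\notin\{3,7\}$, and let $h$ equal $f^t$ on $[-1,1]$ and zero elsewhere. Theorem 1.3 will follow from the next statement.

**Theorem 4.1 (Fourier spread).** *There is $\kappa>0$ such that for all large $t$,*
$$\int_{\{|\widehat h|\le e^{-\kappa t}\}}|\widehat h|^2\ \ge\ \kappa .$$

We draw a frequency at random according to its energy and reveal it one scale at a time. At certain *active* scales, tiles cancel and the energy must split. The conjugate $\mu$ prevents two frequencies that have split from both remaining inactive, so activity causes more activity. We show that a positive proportion of all scales end up active.

### 4.1 A tree of frequencies

Put $T=\rho^t$, $F(y)=h(y/T)$ and $d\nu=T^{-1}|\widehat F(\omega)|^2d\omega$, so that $\nu(\mathbb R)\le2$. A tile of *order* $i$ is a $(t-i)$-tile dilated by $T$.

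Since $F$ has slope $\pm1$ on tiles of order $0$, the quantity
$$T^{-1}\|F(\cdot+s)-F\|_2^2=\int4\sin^2(\pi s\omega)\,d\nu$$
is at least $c$ for $s=c_0/2$, and at most $Cs$ for $0\le s\le1$. Averaging the upper bound over small $s$ controls the tail of $\nu$. With the lower bound and symmetry, this gives constants $0<c_1<C_1$ such that $\nu([c_1,C_1])\ge c$.

Fix $z,r$ from Lemma 2.2 with $b:=\rho^r\ge36$, and set $H=\lfloor t/r\rfloor$. Fix $\delta>0$ with $2\delta\sum|\pi_s|<1$, and a positive $\eta\le\min(1/4,\,c_1/2,\,\delta/(2|z|))$.

We build nested intervals, called *cells*, whose lengths at level $k$ lie in $[\eta b^{-k},2\eta b^{-k}]$. The energy just outside a level-$k$ cell $Q$ is measured by
$$V(Q)=\int_{\mathbb R\setminus Q}\psi\Big(\frac{\operatorname{dist}(\omega,Q)}{\eta b^{-k}}\Big)d\nu,\qquad\psi(s)=\min(s^{-1/2},s^{-2}).$$

Since $\int_{\mathbb R}\psi(|s|)\,ds=6$, some translate of the grid $\eta\mathbb Z$ cuts $\mathbb R$ into intervals with $\sum V(Q)\le12$. The root $Q_0$ is the heaviest of these that meets $[c_1,C_1]$. Thus $\nu(Q_0)\ge c$.

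To subdivide a level-$k$ cell $Q$, cut it along a randomly shifted grid of step $\eta b^{-k-1}$, omitting grid points within one step of its ends. In the sum of $V$ over the children, the mass inside $Q$ contributes at most $6\nu(Q)$ on average. For the mass outside $Q$, use
$$\sum_{0\le i<2b}\psi(bs+i)\le3b^{-1/2}\psi(s)\le\tfrac12\psi(s),$$
which is checked separately for $s\le1/b$, for $1/b\le s\le1$ and for $s\ge1$. We can therefore fix a shift for which the sum is at most $V(Q)/2+6\nu(Q)$.

Draw $\omega$ from $\nu$ conditioned on $Q_0$. Let $Q_k$ be its level-$k$ cell and $R_k=V(Q_k)/\nu(Q_k)$. Then
$$\mathbb E[R_{k+j}\mid Q_k]\le2^{-j}R_k+12,\qquad\mathbb ER_k\le C.\tag{1}$$

For $j\geq1$ let $\sigma_j(\omega)=\max_{r(j-1)\le i<rj}\|z\rho^i\omega\|$. Level $j$ is *active* if $\sigma_j>2\delta$ somewhere on $Q_j$. In that case $\sigma_j\ge\delta$ on all of $Q_j$. We write $N(k,K]$ for the number of active levels in $(k,K]$.

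### 4.2 Active levels split the energy

The cancellation between equal tiles in the next proof is due to Bufetov and Solomyak (2014). We need a version relative to a cell.

**Lemma 4.2.** *For nested cells $Q_K\subset Q_k$ with $K\le H$,*
$$\nu(Q_K)/\nu(Q_k)\le C(1+R_k)\,e^{-cN(k,K]}.$$

*Proof.* Write $N=N(k,K]$. Fix $\omega_0\in Q_K$, put $a=c_0b^k$, and let $G=F*w$ with $w(y)=a^{-1}\mathbf e(\omega_0y)\mathbf 1_{[0,a]}(y)$. We have $|\widehat w|\ge1/2$ on $Q_k$, and $|\widehat w(\omega)|\le C(1+b^k|\omega-\omega_0|)^{-1}$ everywhere. So
$$T\nu(Q_K)\le4\int_{Q_K}|\widehat G|^2,\qquad\|G\|_2^2\le CT\big(\nu(Q_k)+V(Q_k)\big).$$
It remains to prove $\int_{Q_K}|\widehat G|^2\le Ce^{-cN}\|G\|_2^2$. On a tile of order at least $rk$, the function $G$ is determined up to translation by the pattern.

Fix $\omega\in Q_K$ and a pattern. For a tile $S$, let $\Sigma(S)$ be the sum of $\mathbf e(-\omega y)$ over the left endpoints $y$ of the order-$rk$ tiles in $S$ with that pattern. Let $n(S)$ be their number. Let $M_i$ be the maximum of $|\Sigma(S)|/|S|$ over tiles of order $i$.

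Then $M_{rk}\le Cb^{-k}$, and $M_i$ is nonincreasing. The two equal tiles of Lemma 2.2(2) contribute with a factor $1+\mathbf e(-z\rho^i\omega)$, which gives
$$M_{i+r}\le\big(1-c\|z\rho^i\omega\|^2\big)M_i .$$
Apply this at every second active level below $K$. For $S$ of order $rK$ we obtain $|\Sigma(S)|\le Ce^{-cN}b^{K-k}$, and hence $|\Sigma(S)|^2\le Ce^{-cN}b^{K-k}n(S)$. Using Cauchy–Schwarz on each small tile and summing over the finitely many patterns yields
$$|\widehat{G\mathbf 1_S}(\omega)|^2\le Ce^{-cN}b^K\|G\mathbf 1_S\|_2^2 .$$

Now group the tiles of order $rK$ by pattern. The large sieve (Montgomery and Vaughan, 1974) says that for $n$ points $y_i$ that are $\Delta$-separated and an interval $U$,
$$\int_U\Big|\sum_i\mathbf e(-\omega y_i)\Big|^2d\omega\le(|U|+\Delta^{-1})\,n.$$
With $U=Q_K$ and $\Delta=c_0b^K$, this proves the required bound for $G\mathbf 1_{[-T,T]}$. The rest of $G$ is supported on an interval of length $a$, and contributes at most $Cb^{k-K}\|G\|_2^2\le Ce^{-N}\|G\|_2^2$. ∎

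### 4.3 Few frequencies can stay inactive

This is the only place where $\mu$ is used. The proof combines the counting argument of Erdős and Kahane with the separation of algebraic integers used by Garsia (1962).

**Lemma 4.3.** *There is an integer $B\ge2$ with the following property. Let $k,m\ge0$ and $\ell\ge1$, and let $U$ be an interval of length $b^{\ell-k}$. Consider the $\omega\in U$ for which $\sigma_j(\omega)>2\delta$ holds for at most $m$ levels $j\in(k+\ell,k+B\ell]$. They can be covered by $(C\ell)^m$ intervals of length $Cb^{-k-\ell}$. In particular, one interval suffices when $m=0$.*

*Proof.* Write $z\rho^i\omega=a_i+\gamma_i$ with $a_i\in\mathbb Z$ and $|\gamma_i|\le1/2$. The coefficients $\beta_0,\dots,\beta_{d-1}$ of $\Pi(\lambda)/(\lambda-\mu)$ form a $\mathbb Z$-basis of $\mathbb Z[\mu]$. This polynomial vanishes at $\rho$, so
$$\xi_i:=\sum_s\beta_sa_{i+s}=-\sum_s\beta_s\gamma_{i+s}$$
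is bounded. The *digit*
$$\xi_{i+1}-\mu\xi_i=\sum_s\pi_sa_{i+s}=-\sum_s\pi_s\gamma_{i+s}$$
is a bounded integer. It vanishes when $|\gamma_i|,\dots,|\gamma_{i+d}|\le2\delta$. Our frequencies thus produce at most $(C\ell)^m$ digit strings on the range $r(k+\ell)\le i<r(k+B\ell)-d$.

Suppose $\omega,\tilde\omega\in U$ produce the same string, and take $i=r(k+\ell)$. The difference $\xi-\tilde\xi$ is multiplied by $\mu$ at each step of this range and stays bounded. Hence $|\xi_i-\tilde\xi_i|\le C|\mu|^{-r(B-1)\ell}$.

On the other hand, $\xi_i-\tilde\xi_i$ is an algebraic integer whose conjugates have modulus at most $Cb^{2\ell}$. For large $B$ its norm is less than one in absolute value, so it is zero. Then $a_i=\tilde a_i$, and $|\omega-\tilde\omega|\le b^{-k-\ell}/|z|$. ∎

Each covering interval meets $O(1)$ cells of level $k+\ell$. Lemma 4.2 and (1) therefore give, for $k+\ell\le H$,
$$\mathbb P\big(N(k,k+\ell]\ge n,\ N(k+\ell,k+B\ell]\le m\big)\le C(C\ell)^me^{-cn}.\tag{2}$$

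### 4.4 A positive proportion of levels is active

We will choose a large integer $n_1$ and then a large integer $\ell_0$. For $\ell\ge\ell_0$, attach to each level $k$ the $12n_1$ *windows*
$$(k+B^i\ell,\ k+B^{i+1}\ell],\qquad0\le i<12n_1.$$
A level-$k$ cell is *$\ell$-dull* if it contains a frequency for which more than half of these windows have no active level. It is *$\ell$-live* if it is not $\ell$-dull and $R_k\le2^\ell$.

The root is $\ell$-live for all $\ell\ge\ell_0$. Indeed, $\sigma_j(0)=0$ for all $j$, so by Lemma 4.3 a frequency in $Q_0$ with an inactive window would be within $Cb^{-\ell}<c_1/2$ of zero.

**Lemma 4.4 (Activity leads to a live cell).** *Let $k<K\le H$. Given $Q_k$, the probability that $N(k,K]\ge n$ while none of $Q_{k+1},\dots,Q_K$ is $\ell$-live is at most*
$$C(1+R_k)\big(e^{-cn}+(K-k)2^{-\ell}\big).$$
*The constants do not depend on $n_1$ or $\ell_0$.*

*Proof.* Consider two dull level-$j$ cells inside an interval of length $b^{\ell-j}$. They contain frequencies with a common inactive window. By Lemma 4.3 these are within $Cb^{-j-\ell}<\eta b^{-j}$ of each other, so the cells are equal or adjacent.

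By induction on the level, the paths below $Q_k$ that use only dull cells occupy at most two cells at each level, and these are adjacent. Apply Lemma 4.2 to the at most two such cells at level $K$. Any other path without a live cell has $R_j>2^\ell$ for some $j$, and (1) with Markov's inequality bounds this event. ∎

Put $D=B^{12n_1}$ and $\ell_i=(2D)^i\ell_0$.

**Lemma 4.5 (A live cell leads to more activity).** *If $Q_k$ is $\ell_i$-live and $k+\ell_{i+1}\le H$, then*
$$\mathbb P\big(N(k,k+\ell_{i+1}]\ge2^i\mid Q_k\big)\ge7/8 .$$

*Proof.* For $i=0$ the event is certain. Assume the claim for $i$, and let $Q_k$ be $\ell_{i+1}$-live. Group its windows into 12 blocks of $n_1$ consecutive windows. Every frequency in $Q_k$ has activity in at least $6n_1$ windows. Hence at least five blocks contain $n_1/4$ or more active levels.

By (1), the conditional mean of $R$ at the start of each block is at most 13. By Lemma 4.4, the probability that some block has that many active levels but no $\ell_i$-live cell is at most
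$$C\big(e^{-cn_1/4}+D\ell_{i+1}2^{-\ell_i}\big).$$
Choose $n_1$, and then $\ell_0$, to make this at most $1/16$ for all $i$.

Now run *trials*. Wait for an $\ell_i$-live cell, observe the next $\ell_{i+1}$ levels, and repeat. A trial succeeds if it sees at least $2^i$ active levels. Being live is a property of the current cell, so trials start at stopping times. By induction, each fails with conditional probability at most $1/8$.

Every block has length at least $\ell_{i+1}$. Five blocks with live cells therefore yield three trials, all finished by level $k+\ell_{i+2}$. The probability that two of these three fail is at most $3/64$. Two successes give $2^{i+1}$ active levels, and $1/16+3/64<1/8$. ∎

Call an interval of $L$ levels *rich* if it contains at least $L^\alpha$ active levels. Here $\alpha\in(0,1/4)$ is fixed so small that $2^i\ge\ell_{i+2}^\alpha$ for large $i$. Thus, if $L$ is large and $\ell_{i+1}\le L<\ell_{i+2}$, an $\ell_i$-live cell starts a rich interval of length $L$ with probability at least $7/8$.

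**Lemma 4.6 (Rich intervals recur).** *Let $L$ be a large square and $j+L^{1.1}\le H$. Call $(j,L)$ exceptional if $(j,j+L]$ is rich but, for some $L'\in\{L,\sqrt L\}$, the interval $(j+L,j+L^{1.1}]$ contains no rich interval of length $L'$. This has probability at most $L^{-10}$.*

*Proof.* Let $M=\lceil\log^2L\rceil$. Sum (2) over $k,\ell,m$ with $n=M(1+m)$. Outside an event of probability $L^{-11}$,
$$N(k,k+\ell]\le M\big(1+N(k+\ell,k+B\ell]\big)\quad\text{whenever }j\le k<k+B\ell\le j+L^{1.1}.\tag{3}$$

Assume (3) and that $(j,j+L]$ is rich. We claim that each of the next $2M$ intervals of length $L$ contains at least $M$ active levels. Suppose one does not, let $v$ be its right end, and put $\phi(w)=1+N(v-w,v]$. Then $\phi(L)\le M$. By (3),
$$\phi(w+\ell)\le(M+1)\phi(w)\qquad\text{whenever }\ell\le w/B\text{ and }w+\ell\le v-j.$$
We reach $w=v-j\le(2M+1)L$ in $O(\log M)$ such steps. Hence $N(j,v]\le M^{O(\log M)}<L^\alpha$, contradicting richness.

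Choose $i$ with $\ell_{i+1}\le L'<\ell_{i+2}$. By Lemma 4.4 and (1), outside an event of probability $L^{-11}$, each of those $2M$ intervals that has at least $M$ active levels contains an $\ell_i$-live cell. We can then run $M$ successive trials of length $L'$ inside $(j+L,j+L^{1.1}]$. The probability that all take place and none is rich is at most $8^{-M}$. Adding these probabilities over both values of $L'$ proves the lemma. ∎

**Proof of Theorem 4.1.** Fix a large integer $L_0$ and put $L_i=L_0^{2^i}$. Fix a target level $k$ with $L_1^2\le k\le H$. We show that with probability at least $1/2$, some level in $(k-L_0^5,k]$ is active.

Since the root is live, $(0,L_1]$ is rich with probability at least $7/8$. Consider the pairs $(j,L_i)$ with $i\ge1$, $j\geq0$, $j+L_i^{1.1}\le k$, and either $j\le L_i^5$ or $j\ge k-L_i^5$. By Lemma 4.6, one of them is exceptional with probability at most $\sum_i4L_i^{-5}\le1/4$. Assume that $(0,L_1]$ is rich and that none of these pairs is exceptional.

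*Going up.* Suppose $(0,L_i]$ is rich and $L_{i+1}^2\le k$. Disjoint rich intervals of length $L_i$ then recur at least every $L_i^{1.1}$ levels throughout $(0,L_{i+1}]$. This gives at least $L_i^{0.9}-1\ge L_{i+1}^\alpha$ active levels, so $(0,L_{i+1}]$ is rich. We continue up to the index with $L_i^2\le k<L_i^4$. For that index the following statement holds, with $j=0$:
$$\text{some rich interval }(j,j+L_i]\text{ has }L_i^2\le k-j\le L_i^5.\tag{4}$$

*Going down.* Suppose (4) holds for $i\ge1$, and take the largest such $j$. Since $(j,L_i)$ is not exceptional, maximality forces $k-j<L_i^2+L_i^{1.1}$. Moreover, a rich interval of length $L_{i-1}$ starts at some $j'\in(j,j+L_i^{1.1})$. As $L_i^2=L_{i-1}^4$, we get $L_{i-1}^2\le k-j'\le L_{i-1}^5$. This is (4) for $i-1$. At $i=0$ we obtain the desired active level.

Summing over targets gives $\mathbb EN(0,H]\ge cH$. Since $N(0,H]\le H$, it follows that $N(0,H]\ge cH$ with probability at least $c$. The corresponding level-$H$ cells have total mass at least $c$, and by Lemma 4.2 each has mass at most $Ce^{-ct}$.

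Dilation by $T$ turns $\nu$ into $|\widehat h(\xi)|^2d\xi$ and these cells into intervals of length at least $\eta$. Since $\widehat h$ is $C$-Lipschitz, it is exponentially small throughout these intervals. ∎

### 4.5 From Fourier spread to width lower bounds

Put $a=\kappa/16$, and give $[-a,a]$ the uniform probability measure. For a function $g$, write $g_x=g(x+\cdot)\in L^2[-a,a]$.

**Lemma 4.7.** *For large $t$, every subspace $\mathcal E\subset L^2[-a,a]$ of dimension at most $e^{\kappa t}$ satisfies*
$$\int_{|x|\le1-a}\operatorname{dist}(h_x,\mathcal E)^2\,dx\ge\kappa/2 .$$

*Proof.* Let $\chi(\xi)\in[0,1]$ be the squared norm of the projection of $\mathbf e(\xi\,\cdot)$ onto $\mathcal E$. Plancherel's theorem gives $\int\chi=\dim\mathcal E/(2a)$. With Theorem 4.1, it also gives
$$\int_{\mathbb R}\operatorname{dist}(h_x,\mathcal E)^2dx=\int|\widehat h|^2(1-\chi)\ \ge\ \kappa-e^{-2\kappa t}\,\frac{\dim\mathcal E}{2a}.$$
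The points with $|x|>1-a$ contribute at most $4a=\kappa/4$. ∎

**Proof of Theorem 1.3.** (1) All translates of a sine network $g$ of width $n$ lie in one space of dimension at most $2n$. If $2n\le e^{\kappa t}$, Lemma 4.7 gives $\|f^t-g\|_2^2\ge\kappa/2$.

(2) Suppose $\|f^t-g\|_1<\kappa/16$, and let $\bar g$ be $g$ clipped to $[-1,1]$. Then $\|f^t-\bar g\|_2^2<\kappa/8$. Take a maximal family of functions $\bar g_x$, $|x|\le1-a$, with pairwise squared distances above $\kappa/16$. For its span, the integral in Lemma 4.7 is less than $2\cdot\kappa/8+4\cdot\kappa/16=\kappa/2$. The family therefore has more than $e^{\kappa t}$ members. Keep $\lceil e^{\kappa t}\rceil$ of them.

A test "$g(x+y)>v$", with $(y,v)$ uniform in $[-a,a]\times[-1,1]$, distinguishes any two members with probability at least $\kappa/64$. Hence some $m=O(t)$ tests distinguish all pairs.

We count the possible outcomes layer by layer, as in Bartlett, Maiorov and Meir (1998). For fixed $y$, the vector $\varphi(x+y)$ is an affine function of $\varphi(x)\in\mathbb R^{2n+1}$. Once the activation patterns of the earlier layers are fixed for all $m$ tests, the next layer consists of $mu$ affine functions of $\varphi(x)$. These have at most $(mu+1)^{2n+1}$ activation patterns. Including the output comparisons,
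$$e^{\kappa t}\le(mu+1)^{(2n+1)(l+1)}.$$
This gives $nl\log(tu)>ct$, as required. ∎

**Remark (Other slopes).** Section 4 applies unchanged to any slope $\rho\in(\sqrt2,2)$ for which $0$ is periodic and $\rho$ has another conjugate of modulus greater than one.

## 5 Discussion

Against ReLU networks, the hardness of these iterates is governed by the size of $\rho_p$. Once the first layer can oscillate, it is governed by the conjugates of $\rho_p$. A sporadic factorization of one trinomial then puts period 7 on the same side as period 3.

Three questions remain. First, our exponential bound for sine networks is in $L^2$; in $L^1$, Theorem 1.3(2) gives only width $\Omega(t/\log t)$. Second, our exponent depends on $p$, and we do not know whether a universal rate exists, as $\sqrt2$ does for oscillations. Third, we do not know whether the neuron count of Theorem 1.4 is attainable for any other odd period.
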